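# A SHORT PROOF OF STRONG CONVERGENCE FOR SELECTIVE INERTIAL BLOCK-ITERATIVE SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract** *We give a short proof of strong convergence for the selective inertial block-iterative schemes of N.T.Q. Anh. They solve a strongly monotone, Lipschitz variational inequality over the common fixed points of finitely many demiclosed, strongly quasi-nonexpansive mappings in a Hilbert space. The proof consists of one estimate and one weak compactness argument. It needs no preliminary bound on the iterates, no case distinction and no lemma on real sequences. The published main theorem allows weights $\alpha_k\in[\varepsilon,1]$ and is false for $\alpha_k\equiv1$. We prove it under its original conditions on the steps $t_k$ and the inertia when $\limsup\alpha_k<1$, and for all $\alpha_k\in[\varepsilon,1]$ when these conditions also hold with $(1-\alpha_k)t_k$ in place of $t_k$. Examples show that neither rescaled condition can be omitted.*

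**Key words:** Quasi-nonexpansive mapping · fixed point · variational inequality · block-iterative scheme.

**2010 AMS Classification:** 47H09, 47J20, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with identity $I$, and $F:H\to H$ is $\eta$-strongly monotone and $l$-Lipschitz continuous. The mappings $T_i:H\to H$, $i\in L:=\{1,\dots,m\}$, are demiclosed and $\rho$-strongly quasi-nonexpansive for some $\rho>0$, and they have a common fixed point. We seek

$$p_*\in C:=\bigcap_{i\in L}\mathrm{Fix}(T_i)\quad\text{with}\quad\langle Fp_*,p_*-z\rangle\le0\ \text{ for all }z\in C.\tag{1.1}$$

For nonexpansive mappings, Yamada [19] solved (1.1) by the iteration $x^{k+1}=(I-t_k\mu F)Tx^k$, where $T$ is a composition or an average of the $T_i$. One of his conditions on the steps is

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_k t_k=\infty$.

Cegielski and Zalas [9] treated quasi-nonexpansive mappings under additional regularity assumptions, selecting at each step the mapping with the largest residual. Buong [6] avoided those assumptions in a method based on the block iterations of Aleyner and Reich [1]. General theorems for sequences of quasi-nonexpansive mappings can be found in [4,8].

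Anh [3] added an adaptive factor $\mu_k$ and an inertial point $u^k=x^k+\theta_k(x^k-x^{k-1})$ satisfying, as in [16],

(c3) $\theta_k\|x^k-x^{k-1}\|=o(t_k)$.

A pass through the blocks takes $u^k$ to a point $y^k$, and then

$$x^{k+1}=(1-\alpha_k)(I-t_k\mu_kF)x^k+\alpha_ky^k,\qquad\alpha_k\in[\varepsilon,1],\tag{1.2}$$

where $\varepsilon>0$ is fixed. The main result, [3, Theorem 3.3], asserts that (t) and (c3) imply $x^k\to p_*$ in norm.

This statement needs a correction, because $F$ disappears from (1.2) when $\alpha_k\equiv1$. The error is in [3, (3.14)], where a factor $1-(1-\alpha_k)\gamma_k\beta_k$, with $\gamma_k\beta_k>0$, is bounded by $1-\alpha_k\gamma_k\beta_k$. That step requires $\alpha_k\le1/2$. We prove the theorem under (t) and

(d) $\sum_k(1-\alpha_k)t_k=\infty$ and $\theta_k\|x^k-x^{k-1}\|=o\big((1-\alpha_k)t_k\big)$.

**If $\limsup\alpha_k<1$, then (d) follows from (t) and (c3), so no hypothesis is added.** The companion result [3, Theorem 3.4] is obtained for the whole range $\alpha_k\in[\varepsilon,1]$. The assumption $\rho>0$ is absent from the introduction of [3], but it is used in the proofs there and stated in the conclusion. It cannot be dropped (Example 4.2).

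The proof in [3] first bounds the iterates by a contraction estimate and induction. It then derives a second estimate, for squared distances, and treats two cases with the lemmas of Xu [18] and Maingé [11]. The case distinction can be moved into a scalar lemma, as in Saejung and Yotkaew [14] or Barros et al. [5, Lemma 3.1]. It can also be avoided, by placing the residual divided by the step size in the remainder of a linear recursion. The shortest argument of this kind known to us, and the closest to ours, is Sulaver's [15, Lemmas 2.1 and 2.2] for viscosity iterations. The device is older: we recall it from work on split fixed point problems such as [17], and have not traced its first use. These arguments still begin by proving that the iterates are bounded.

We borrow that device and remove the boundedness stage. Only half of the strong monotonicity term is spent on the linear recursion. The other half bounds the iterates at any indices where the recursion fails, and these are the only indices at which compactness is needed. Thus the contraction estimate and the induction disappear, and a single estimate proves the theorem.

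Section 2 fixes terminology, Section 3 contains the scheme and the proofs, and Section 4 gives examples concerning the hypotheses.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A mapping $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ is

- *$\rho$-strongly quasi-nonexpansive* if $\|Tx-q\|^2\le\|x-q\|^2-\rho\|Tx-x\|^2$ for all $x\in H$ and $q\in\mathrm{Fix}(T)$, and *quasi-nonexpansive* if this holds with $\rho=0$;
- *demiclosed* if $z^k\rightharpoonup z$ and $\|Tz^k-z^k\|\to0$ imply $Tz=z$.

The assumptions on $F$ mean that, for some $l\ge\eta>0$ and all $x,y\in H$,

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le l\|x-y\|.$$

It is standard that $C$ is closed and convex and that (1.1) has exactly one solution (see [10, Sections 1 and 2.1]). We abbreviate this solution to $p$.

Since $\eta\|x-y\|\le\|Fx-Fy\|\le l\|x-y\|$, we have

$$\frac{\eta}{l^2}\le\frac{\langle Fx-Fy,x-y\rangle}{\|Fx-Fy\|^2}\le\frac1\eta\qquad(x\ne y).\tag{2.1}$$

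Put $M=\|Fp\|^2+l^2$, so that $\|Fv\|^2\le M(1+\|v-p\|^2)$ for every $v\in H$. Expanding the square and using strong monotonicity gives, for $\gamma\ge0$,

$$\|v-\gamma Fv-p\|^2\le(1-2\eta\gamma)\|v-p\|^2+2\gamma\langle Fp,p-v\rangle+M\gamma^2(1+\|v-p\|^2).\tag{2.2}$$

For $\lambda_k\ge0$, the symbol $o(\lambda_k)$ stands for $\lambda_k$ times a sequence tending to zero. In particular, $\lambda_k=0$ is allowed.

## 3. Main results

The scheme of [3] is as follows.

**Main scheme:**

St.0 Fix distinct points $x^{-1},x^0\in H$ and an integer $s\ge1$. Start with $k=0$.

St.1 Take $\theta_k\ge0$ and put $u^k=x^k+\theta_k(x^k-x^{k-1})$.

St.2 Cover $L$ by nonempty blocks $L_1^k,\dots,L_s^k$ and put $y^{k,0}=u^k$. For $t=1,\dots,s$, put $y^{k,t}=T_iy^{k,t-1}$, where $i$ maximizes $\|T_iy^{k,t-1}-y^{k,t-1}\|$ over $L_t^k$. Write $y^k=y^{k,s}$.

St.3 Let $\mu_k$ be the quotient in (2.1) for the pair $x^k,x^{k-1}$, or $\mu_{k-1}$ if these points coincide. Define $x^{k+1}$ by (1.2), increase $k$ by one and go to St.1.

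By (2.1), $\mu_k\in[\eta/l^2,1/\eta]$. Nothing else about $\mu_k$ will be used. Denote the lengths of the inertial step and of the pass through the blocks by

$$e_k=\|u^k-x^k\|,\qquad r_k=\sum_{t=1}^s\|y^{k,t}-y^{k,t-1}\|.$$

The following lemma records the usual properties of St.2 (compare [7] and the proof of [3, Theorem 3.1]).

**Lemma 3.1** (i) *For $q\in C$, we have $\|y^k-q\|^2\le\|u^k-q\|^2-(\rho/s)r_k^2$.*

(ii) *If $x^k\rightharpoonup z$ and $e_k+r_k\to0$ along a subsequence, then $z\in C$.*

*Proof.* For (i), add the $s$ inequalities

$$\|y^{k,t}-q\|^2\le\|y^{k,t-1}-q\|^2-\rho\|y^{k,t}-y^{k,t-1}\|^2$$

and apply the Cauchy–Schwarz inequality. For (ii), fix $i\in L$. For each $k$ choose $t$ with $i\in L_t^k$, and put $z^k=y^{k,t-1}$. Then $\|z^k-x^k\|\le e_k+r_k$, and the selection rule gives $\|T_iz^k-z^k\|\le r_k$. Demiclosedness yields $T_iz=z$. □

**Theorem 3.2** *Let $F$ and the $T_i$ be as in Section 1, let $\alpha_k\in[\varepsilon,1]$, and assume* (t) *and* (d). *Then every sequence generated by the main scheme converges strongly to the solution $p$ of* (1.1). *In particular, this holds under* (t) *and* (c3) *whenever $\limsup\alpha_k<1$.*

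*Proof.* Put $a_k=\|x^k-p\|^2$ and $\lambda_k=(1-\alpha_k)t_k\mu_k$. Then

$$0\le\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad e_k=o(\lambda_k).\tag{3.1}$$

*The estimate.* We have $\|u^k-p\|^2\le(\sqrt{a_k}+e_k)^2\le a_k+(e_k+e_k^2)(1+a_k)$. Hence Lemma 3.1(i) gives

$$\|y^k-p\|^2\le a_k-(\rho/s)r_k^2+o(\lambda_k)(1+a_k).\tag{3.2}$$

Apply the convexity of $\|\cdot\|^2$ to (1.2). Bound the first term by (2.2), with $v=x^k$ and $\gamma=t_k\mu_k\to0$, and the second by (3.2). With $c=\varepsilon\rho/s$, the result is

$$a_{k+1}\le(1-2\eta\lambda_k)a_k+2\lambda_k\langle Fp,p-x^k\rangle-cr_k^2+o(\lambda_k)(1+a_k).\tag{3.3}$$

*The compactness argument.* Fix $\delta>0$. We claim that

$$a_{k+1}-\delta\le(1-\eta\lambda_k)(a_k-\delta)\quad\text{for all large }k.\tag{3.4}$$

Suppose that the inequality fails on an infinite set $J$ of indices. For $k\in J$, comparison with (3.3) shows that $\lambda_k>0$ and

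$$\eta\delta+\eta a_k+c\,\frac{r_k^2}{\lambda_k}<2\langle Fp,p-x^k\rangle+o(1)(1+a_k).\tag{3.5}$$

For large $k$ the right side is at most $2\|Fp\|\sqrt{a_k}+\frac\eta2(1+a_k)$, so $a_k$ is bounded on $J$. The right side is then bounded on $J$ as well, so $r_k^2=O(\lambda_k)\to0$ along $J$. Take a subsequence of $J$ along which $x^k\rightharpoonup z$. Lemma 3.1(ii) gives $z\in C$, and (3.5) and (1.1) give

$$\eta\delta\le2\langle Fp,p-z\rangle\le0.$$

This contradiction proves (3.4).

Iterating (3.4) from an index $K$ beyond which also $\eta\lambda_k<1$, we get

$$a_n-\delta\le(a_K-\delta)\prod_{k=K}^{n-1}(1-\eta\lambda_k).$$

The product tends to zero because $\sum_k\lambda_k=\infty$. Thus $\limsup a_n\le\delta$ for every $\delta>0$. □

The second strongly convergent scheme of [3] replaces (1.2) by

$$x^{k+1}=(1-\alpha_k)y^k+\alpha_k(I-t_k\mu_kF)y^k\tag{3.6}$$

and computes $\mu_k$ from $y^k,y^{k-1}$. By (2.1), the next theorem contains [3, Theorem 3.4].

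**Theorem 3.3** *Let $F$ and the $T_i$ be as in Section 1. Let $\alpha_k\in[\varepsilon,1]$ and $\mu_k\in[\eta/l^2,1/\eta]$, and assume* (t) *and* (c3). *Then every sequence generated by* St.0–St.2 *and* (3.6) *converges strongly to $p$.*

*Proof.* Now put $\lambda_k=\alpha_kt_k\mu_k$. Then (3.1) and (3.2) hold, and $x^{k+1}=y^k-\lambda_kFy^k$. For large $k$ we have $1-2\eta\lambda_k\ge1/2$, so (2.2) with $v=y^k$ and (3.2) give

$$a_{k+1}\le(1-2\eta\lambda_k)a_k+2\lambda_k\langle Fp,p-y^k\rangle-\frac{\rho}{2s}r_k^2+o(\lambda_k)(1+a_k).$$

By Young's inequality,

$$2\lambda_k\langle Fp,x^k-y^k\rangle\le2\lambda_k\|Fp\|(e_k+r_k)\le\frac{\rho}{4s}r_k^2+o(\lambda_k).$$

Hence (3.3) holds for large $k$ with $c=\rho/(4s)$. The rest of the preceding proof used only (3.1), (3.3) and Lemma 3.1(ii), so it applies unchanged. □

**Remarks**

1. The bound $\theta_k\le\theta<1$ imposed in [3] is not needed in either theorem.

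2. Suppose that the $T_i$ are only demiclosed and quasi-nonexpansive, and fix $\beta\in(0,1)$. The relaxations $\overline T_i=I+\beta(T_i-I)$ are demiclosed and have the same fixed points. For $q\in\mathrm{Fix}(T_i)$,
$$\|\overline T_ix-q\|^2\le\|x-q\|^2-\beta(1-\beta)\|T_ix-x\|^2,$$
so they are $\frac{1-\beta}{\beta}$-strongly quasi-nonexpansive. Both theorems therefore hold with $\overline T_i$ in St.2, as proposed in [3, Remark 2].

3. The weak convergence result [3, Theorem 3.1] was not used above. For completeness, we derive it from Lemma 3.1 by the classical argument of [2,12]. Here $x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k$ with $\alpha_k\in[\varepsilon,1]$ and $\theta_k\le\theta<1$, and the numbers $w_k=\theta_k\|x^k-x^{k-1}\|^2$ are summable. For $q\in C$, put $b_k=\|x^k-q\|^2$ and $g_k=\max\{b_k-b_{k-1},0\}$. Since $\|u^k-q\|^2=b_k+\theta_k(b_k-b_{k-1})+(1+\theta_k)w_k$, Lemma 3.1(i) gives
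$$b_{k+1}-b_k+(\varepsilon\rho/s)r_k^2\le\theta g_k+2w_k.$$
Thus $g_{k+1}\le\theta g_k+2w_k$, and $\sum g_k<\infty$. The right side is therefore summable, so $b_k$ converges and $r_k\to0$. Also $e_k^2\le w_k\to0$, so all weak cluster points lie in $C$ by Lemma 3.1(ii). Opial's lemma [13] says that a sequence converges weakly to a point of $C$ if its distance to each point of $C$ converges and all its weak cluster points lie in $C$. This gives the result.

## 4. Examples

**Example 4.1** (The divergence in (d) is necessary.) Take $H=\mathbb R$, $m=s=1$, $T_1=F=I$, $\theta_k=0$ and $x^0=1$. Then $p=0$, $\mu_k=1$, and (1.2) gives

$$x^n=\prod_{k=0}^{n-1}\big(1-(1-\alpha_k)t_k\big).$$

This tends to $p$ only if $\sum_k(1-\alpha_k)t_k=\infty$. In particular, [3, Theorem 3.3] fails for $\alpha_k\equiv1$. It also follows that, without inertia, Theorem 3.2 covers exactly those parameters, subject to (t) and $\alpha_k\in[\varepsilon,1]$, for which convergence holds for all data.

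**Example 4.2** (The assumption $\rho>0$ cannot be dropped.) Take $H=\mathbb R$, $m=s=2$, $T_1=T_2=-I$ and $L_t^k=\{t\}$. Let $Fx=x-1$, $\theta_k=0$ and $x^0=1$. The $T_i$ are demiclosed and quasi-nonexpansive, and $p=0$. But $y^k=x^k$, so both (1.2) and (3.6) give $x^k\equiv1$.

**Example 4.3** (The second part of (d) cannot be replaced by (c3).) Take $H=L^2(\mathbb R)$, $m=s=1$ and $F=I$, so that $\mu_k=1$. Write $n=k+N$, where $N$ is a large integer, and put

$$\theta_k=\tfrac12,\qquad t_k=n^{-1/4},\qquad\alpha_k=1-n^{-3/4},\qquad x^k=\mathbf 1_{[n^{1/3},\,n^{1/3}+1]}.$$

Then $\|x^k\|=1$, and $h_k=\|x^k-x^{k-1}\|$ satisfies $h_k^2\sim\frac23n^{-2/3}$. Hence (t) and (c3) hold, and $\sum_k(1-\alpha_k)t_k=\sum_k1/n=\infty$. We construct $T_1$ so that the scheme generates this sequence.

Define $u^k$ by St.1, and define $y^k$ by solving (1.2). Then $\|u^k\|^2=1+\frac34h_k^2$ and

$$\|y^k-x^{k+1}\|=\frac{1-\alpha_k}{\alpha_k}\,\|x^{k+1}-x^k+t_kx^k\|=O(1/n)=o(h_k^2).$$

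Consequently, as $n\to\infty$,

$$\|u^k\|^2-\|y^k\|^2=\big(\tfrac34+o(1)\big)h_k^2,\qquad\|y^k-u^k\|\le\big(\tfrac32+o(1)\big)h_k.$$

Since $\frac14\cdot\frac94<\frac34$, we can choose $N$ so that

$$\|y^k\|^2<\|u^k\|^2-\tfrac14\|y^k-u^k\|^2\qquad\text{for all }k\ge0.$$

The $u^k$ are nonzero and pairwise distinct. Set $T_1u^k=y^k$, and $T_1x=0$ at all other points. Then $\mathrm{Fix}(T_1)=\{0\}$ and $T_1$ is $\frac14$-strongly quasi-nonexpansive.

To check demiclosedness, let $z^j\rightharpoonup z$ and $\|T_1z^j-z^j\|\to0$. If infinitely many $z^j$ lie outside $\{u^k\}$, these tend to zero in norm. Otherwise $z^j=u^{k_j}$ for large $j$, and $k_j\to\infty$ because no $u^k$ is a fixed point. The $u^k$ are bounded and their supports move to infinity, so $u^{k_j}\rightharpoonup0$. In both cases $z=0$.

Thus $p=0$, while the scheme generates unit vectors.

## 5. Conclusion

For demiclosed, strongly quasi-nonexpansive mappings, strong convergence of both schemes of [3] follows from the single estimate (3.3), without knowing in advance that the iterates are bounded. The original conditions (t) and (c3) suffice for scheme (3.6), and for scheme (1.2) when $\limsup\alpha_k<1$. When $\limsup\alpha_k=1$, the published statement for (1.2) is false in general, and (d) repairs it. The first part of (d) is necessary. The second part cannot be replaced by (c3), although we do not claim that it is the weakest possible condition on the inertia.
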